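# The Accuracy of Efficient Demand Estimators for the Capacitated Vehicle Routing Problem under Expected Disutility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-cut schemes for the capacitated vehicle routing problem (CVRP) under uncertainty need a demand estimator, that is, a lower bound on the number of vehicles required by a set of customers. We ask how accurate such a bound can be if it has to be computable in polynomial time. We consider routes constrained by the expectation of a convex, non-decreasing disutility under an explicitly given discrete demand distribution with arbitrary correlations. The answer is governed by a single constant $\Gamma$, defined through a Poisson random variable. If any $\sigma$ customers can share a vehicle, a water-filling estimator is accurate within a factor of $(1+1/\sigma)\Gamma$ plus two vehicles. Unless P = NP, no polynomial-time estimator achieves a factor below $\Gamma$, for any $\sigma$ and any additive constant. The constant $\Gamma$ is finite exactly when the disutility satisfies a doubling condition. It equals the golden ratio for quadratic disutility, where the existing packing estimator can be off by a factor of order $\sqrt n$ on $n$ customers.

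**Keywords:** Capacitated Vehicle Routing Problem; Expected Disutility; Capacity Constraints; Hardness of Approximation.

## 1 Introduction

The two-index formulation of the CVRP requires every set of customers to be entered at least as often as the number of vehicles needed to serve it (Laporte and Nobert, 1983). Computing this number is a bin packing problem, so solvers use a lower bound instead. For deterministic demands, the total demand divided by the vehicle capacity and rounded up loses at most a factor of two. It loses very little when the customers are small.

Ghosal et al. (2021) extend this approach to a broad class of stochastic and distributionally robust CVRPs. They determine which lower bounds, or *demand estimators*, give a correct formulation, and they propose a *packing estimator* that is easy to evaluate for convex decision criteria. Their analysis does not say how far this estimator can fall below the true number of vehicles, or whether another efficient estimator could do substantially better.

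We answer both questions for expected disutility constraints over discrete distributions. Our contributions are the following.

(i) We propose a *water-filling estimator* that requires little more than sorting and is never weaker than the packing estimator. If any $\sigma$ customers can share a vehicle, it is accurate within a factor of $(1+1/\sigma)\Gamma$ plus two vehicles. The *Poisson index* $\Gamma$ depends on the disutility and its budget, but not on the number of customers or on the distribution.

(ii) We show that, unless P = NP, no polynomial-time estimator has a factor below $\Gamma$ when the distribution is part of the input. The best possible factor is thus determined up to $1+1/\sigma\le 2$, and exactly in the limit of small customers.

(iii) We compute $\Gamma$ for common criteria. It is $(1+\sqrt5)/2$ for quadratic and $1+\sqrt2$ for cubic disutility, where the packing estimator has no constant guarantee. For the 99% expectile it is about 7.4, whereas the packing estimator can lose a factor approaching 99.

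Demand estimators have been developed for the robust CVRP by Gounaris et al. (2013) and for chance constrained CVRPs by Dinh et al. (2018) and Ghosal and Wiesemann (2020). Ota (2025) characterizes the families of forests that constraints of this type can represent. These works focus on validity and computation. Approximation guarantees are known for stochastic bin packing with independent items and overflow probabilities (Kleinberg et al., 2000; Li and Yuan, 2013). They are also known for vector bin packing, where they deteriorate with the dimension (Chekuri and Khanna, 2004).

The closest results come from optimization with convex costs. Makarychev and Sviridenko (2018) bound the cost of randomized rounding through a Poisson decoupling inequality, and our Lemma 2 uses a variant of it. Paccagnan and Gairing (2021) prove tight Poisson-type hardness for cost minimization in congestion games, using the method of Feige (1998). Our reduction follows the same method. It uses the symmetry of 3-colourings, as in Feige et al. (2002), to obtain a partition. Klimm et al. (2022) give a golden-ratio approximation for a single convex quadratic knapsack and prove that problem APX-hard. Our rounding lemma combines their exchange step, a relative of pipage rounding (Ageev and Sviridenko, 2004), with the support counting of Lenstra et al. (1990). As a by-product, we show that their ratio is best possible unless P = NP. To our knowledge, the approximability of the number of vehicles under a general disutility has not been studied before.

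Section 2 states the problem. Section 3 analyzes the new estimator, Section 4 gives the hardness result, and Section 5 treats specific criteria and ambiguous probabilities. Section 6 concludes. All proofs are in Appendix A.

**Notation.** Random quantities carry a tilde. We write $q(S)=\sum_{i\in S}q_i$ and $[\cdot]_+=\max\{\cdot,0\}$. The vector $\mathbf 1_S$ is the indicator of $S$, and $\mathbf e_i$ is the $i$-th unit vector. We denote by $\tilde N_\lambda$ a Poisson variable with mean $\lambda$ that is independent of all other random variables.

## 2 Problem Formulation

The customers $V_C=\{1,\dots,n\}$ have to be partitioned into $m$ nonempty routes. Their demands $\tilde{\boldsymbol q}\ge\mathbf 0$ follow a distribution that is given as a list of $L$ atoms and their probabilities. A set $T\subseteq V_C$ is *feasible*, that is, it can be served by one vehicle, if
$$f(T):=\mathbb E\big[U(\tilde q(T))\big]\le B. \tag{1}$$
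We make two assumptions.

**(U)** The disutility $U:\mathbb R_+\to\mathbb R_+$ is convex, non-decreasing and not constant, and $U(0)=0<B$.

**(F)** Every set of at most $\sigma$ customers is feasible, where $\sigma\ge1$ is an integer.

The condition $U(0)=0$ is a normalization. Every feasible instance satisfies **(F)** with $\sigma=1$.

**Example 1 (Instances of (1)).** For $\alpha\in(1/2,1)$, the $\alpha$-expectile of a load is at most $Q$ if and only if (1) holds with $U(x)=\beta x+[x-Q]_+$, $B=\beta Q$ and $\beta=(1-\alpha)/(2\alpha-1)$. The essential riskiness index with threshold $\overline\rho$ is at most $Q\in(0,\overline\rho)$ if and only if (1) holds with $U(x)=[x-\overline\rho+Q]_+$ and $B=Q$. Positive bounds on the entropic risk or the requirements violation index correspond to exponential disutilities.

Distributionally robust versions of these constraints are covered as well. For the scenario-wise ambiguity sets of Ghosal et al. (2021) with $W$ scenarios of known probability, one distribution with at most $W(2n+1)$ atoms is worst-case for all routes. This is their Theorem 4, which builds on Long et al. (2020).

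The two-index formulation contains the capacity constraints
$$\sum_{i\notin S}\sum_{j\in S}x_{ij}\ge d(S)\qquad\forall\,\emptyset\ne S\subseteq V_C,$$
where $x_{ij}$ indicates the use of arc $(i,j)$ and $d$ is the demand estimator. Three estimators from Ghosal et al. (2021) are relevant here.

- $\overline d^1(S)$ is the smallest number of feasible sets that cover $S$.
- $\overline d^m(S)$ is the smallest number of routes that meet $S$ in a feasible plan with $m$ routes.
- The packing estimator is $d^{\mathrm P}(S)=\min\{k\in\mathbb N:\mathbb E[U(\tilde q(S)/k)]\le B\}$.

They show that $d^{\mathrm P}\le\overline d^1\le\overline d^m$ and that every $d$ between $d^{\mathrm P}$ and $\overline d^m$ gives a correct formulation. Conversely, correctness on a feasible instance requires $d\le\overline d^m$ (their Theorems 1 and 3 and Propositions 1, 2, 4 and 5). We measure the accuracy of an estimator against $\overline d^1$.

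**Example 2 (Inaccuracy of $d^{\mathrm P}$).** Let $x_B$ solve $U(x_B)=B$. Suppose that one customer, chosen uniformly at random, has demand $a\ge x_B$, while all others have demand zero. Then $f(T)=|T|U(a)/n$, so **(F)** holds if $n\ge\sigma U(a)/B$. We have $d^{\mathrm P}(V_C)=\lceil a/x_B\rceil$ and $\overline d^1(V_C)\ge U(a)/B$. Letting $a$ grow shows that, for every $\sigma$, the factor of $d^{\mathrm P}$ is at least
$$\Gamma^{\mathrm P}:=\frac{x_B}{B}\lim_{a\to\infty}\frac{U(a)}a .$$
This is infinite for every superlinear $U$. For $U(x)=x^2$, $B=1$ and $a=\sqrt n$, the packing estimator asks for $\lceil\sqrt n\,\rceil$ vehicles, although $n$ are needed.

## 3 The Water-Filling Demand Estimator

The packing estimator spreads each realized demand evenly over the vehicles, even if one customer accounts for all of it. We instead give the largest realized demands their own vehicles and spread only the rest.

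Fix $\emptyset\neq S\subseteq V_C$, an integer $1\le k\le|S|$ and a realization $\boldsymbol q$. Sort the demands in $S$ as $q_{(1)}\ge q_{(2)}\ge\cdots$. Let $t\in\{0,\dots,k-1\}$ be the smallest index with
$$q_{(t+1)}\le\overline\ell:=\frac1{k-t}\sum_{i>t}q_{(i)} .$$
Such an index exists because $t=k-1$ satisfies the inequality. Define
$$\boldsymbol\ell^k(\boldsymbol q)=(q_{(1)},\dots,q_{(t)},\overline\ell,\dots,\overline\ell)\in\mathbb R_+^k.$$
This load vector is familiar from preemptive scheduling (McNaughton, 1959; Epstein and Tassa, 2006). The *water-filling estimator* is
$$d^{\mathrm{WF}}(S)=\min\Big\{k\in\{1,\dots,|S|\}:\ \mathbb E\Big[\sum_{j=1}^kU\big(\ell^k_j(\tilde{\boldsymbol q})\big)\Big]\le kB\Big\},$$
with $d^{\mathrm{WF}}(\emptyset)=0$.

**Proposition 1.** *Under **(U)** and **(F)**, the estimator $d^{\mathrm{WF}}$ is well defined and satisfies $d^{\mathrm P}\le d^{\mathrm{WF}}\le\overline d^1$. It can be computed with $\mathcal O(Ln\log n)$ arithmetic operations and evaluations of $U$.*

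Thus $d^{\mathrm{WF}}$ can replace $d^{\mathrm P}$ in a branch-and-cut scheme without any other change. In Example 2 it equals $\lceil U(a)/B\rceil$.

Call a finitely supported random variable $\tilde z\ge0$ *acceptable* if $\mathbb E[U(\tilde z)]\le B$. We define the *Poisson index* of $(U,B)$ as $\Gamma=1/\lambda^\star\in[1,\infty]$, where
$$\lambda^\star=\max\big\{\lambda\in[0,1]:\ \mathbb E[U(\tilde N_\lambda\,\tilde z)]\le B\ \text{ for all acceptable }\tilde z\big\}. \tag{2}$$
The expectation in (2) vanishes at $\lambda=0$. It is non-decreasing in $\lambda$ and, by Fatou's lemma, lower semicontinuous. The set in (2) is therefore the closed interval $[0,\lambda^\star]$.

**Theorem 1.** *Assume **(U)**, **(F)** and $\Gamma<\infty$. For $\emptyset\ne S\subseteq V_C$ and $K=\lceil\Gamma\, d^{\mathrm{WF}}(S)\rceil$, we have*
$$\overline d^1(S)\le K+\Big\lceil\frac{K-1}\sigma\Big\rceil\le\Big(1+\frac1\sigma\Big)\,\Gamma\, d^{\mathrm{WF}}(S)+2 .$$

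The proof has two steps. A random set that contains each customer of $S$ independently with probability $1/K$ satisfies (1) on average. This average guarantee is then turned into $K$ feasible sets that omit at most $K-1$ customers. For linear $U$ we have $\Gamma=1$, and $\sigma=1$ recovers the classical bin packing bound $2K-1$.

The next example shows why the Poisson distribution appears.

**Example 3 (Tightness of $\Gamma$).** Let $\lambda\in(\lambda^\star,1]$, and choose an acceptable $\tilde z$ with $\mathbb E[U(\tilde N_\lambda\tilde z)]>B$. Give the demand $\tilde z$ to a uniformly random set of $k$ customers, chosen independently of $\tilde z$, and demand zero to the rest. All water-filling loads equal $\tilde z$, so $d^{\mathrm{WF}}(V_C)\le k$. A route with $\lceil\lambda n/k\rceil$ customers contains a hypergeometric number of the chosen ones. This number converges in distribution to $\tilde N_\lambda$ as $k$ and $n/k$ grow. By Fatou's lemma the route is eventually infeasible, and hence $\overline d^1(V_C)>k/\lambda$.

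## 4 Limits of Efficient Demand Estimators

Example 3 is easy to recognize, so one might hope that a more refined estimator avoids its loss. Our second main result rules this out, even for estimators that exploit the fleet size $m$.

**Theorem 2.** *Fix $(U,B)$ satisfying **(U)**, an integer $\sigma\ge1$, and constants $1\le\gamma<\Gamma$ and $a\ge0$. Unless P = NP, there is no polynomial-time algorithm that, given a feasible instance with rational data satisfying **(F)** and a set $S$, returns a number $d(S)$ with*
$$d(S)\le\overline d^m(S)\qquad\text{and}\qquad\overline d^1(S)\le\gamma\,d(S)+a .$$

The theorem includes the case $\Gamma=\infty$, in which no constant factor is achievable. Suppose instead that $\Gamma<\infty$ and that the operations in Proposition 1 take polynomial time, as they do for piecewise polynomial $U$ with rational data. Unless P = NP, the best factor achievable in polynomial time, up to an additive constant, then lies in
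$$\big[\,\Gamma,\ (1+1/\sigma)\,\Gamma\,\big].$$

The same reduction shows that the approximation ratio of Klimm et al. (2022) cannot be improved.

**Corollary 1.** *Let $\lambda>(\sqrt5-1)/2$. Unless P = NP, there is no polynomial-time $\lambda$-approximation for $\max\{\sum_ix_i:\boldsymbol x^\top\boldsymbol M\boldsymbol x\le1,\ \boldsymbol x\in\{0,1\}^n\}$, where $\boldsymbol M$ is rational, positive semidefinite and entrywise non-negative.*

## 5 Demand Estimators under Risk and Ambiguity

### 5.1 Known Scenario Probabilities

We now evaluate the Poisson index for the criteria of Example 1 and for power disutilities.

**Theorem 3 (Values of the Poisson Index).** *Assume **(U)**.*

1. Finiteness. *We have $\Gamma<\infty$ if and only if $\limsup_{x\to\infty}U(2x)/U(x)<\infty$. In particular, $\Gamma=\infty$ for exponential disutilities.*
2. Power Disutility. *If $U(x)=x^p$ with $p\ge1$, then $\lambda^\star$ solves $\mathbb E[\tilde N_\lambda^p]=1$. Thus $\Gamma=(1+\sqrt5)/2$ for $p=2$, $\Gamma=1+\sqrt2$ for $p=3$, and $\Gamma\sim(3^p/6)^{1/3}$ as $p\to\infty$.*
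3. Kinked Disutility. *If $U(x)=\beta x+[x-\tau]_+$ with $\beta\ge0$, $\tau>0$ and $B\ge\beta\tau$, then $\Gamma^{\mathrm P}=1+\tau/B$ and $\lambda^\star$ solves $(1-\lambda)e^\lambda=1-1/\Gamma^{\mathrm P}$. Consequently,*
$$\sqrt{\Gamma^{\mathrm P}/2}\le\Gamma\le\sqrt{\Gamma^{\mathrm P}}.$$

The third part covers the essential riskiness index and the $\alpha$-expectile, for which $\Gamma^{\mathrm P}=\alpha/(1-\alpha)$. For these criteria and small customers, water-filling reduces the worst-case loss to at most its square root.

The conditional value-at-risk, $\mathrm{CVaR}(\tilde z)=\inf_u\{u+\epsilon^{-1}\mathbb E[\tilde z-u]_+\}$, is not given by a single constraint of the form (1). Our arguments still apply, and they show that no comparable improvement is possible for it.

**Proposition 2.** *Fix $\epsilon\in(0,1)$, and replace (1) with $\mathrm{CVaR}(\tilde q(T))\le1$. Then Theorems 1 and 2 hold with $1/\epsilon$ in place of $\Gamma$ and $d^{\mathrm P}(S)=\max\{1,\lceil\mathrm{CVaR}(\tilde q(S))\rceil\}$ in place of $d^{\mathrm{WF}}(S)$.*

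The negative result for exponential disutilities needs large individual demands.

**Proposition 3.** *Let $U(x)=e^{\theta x}-1$ with $\theta>0$, and assume that no demand exceeds $\overline q>0$. Then Theorem 1 holds with $(e^{\theta\overline q}-1)/(\theta\overline q)$ in place of $\Gamma$ and $d^{\mathrm P}$ in place of $d^{\mathrm{WF}}$.*

### 5.2 Ambiguous Scenario Probabilities

Suppose that the scenario probabilities are only known to lie in a compact convex subset $\mathcal S$ of the probability simplex. For the ambiguity sets of Ghosal et al. (2021), the constraint (1) then becomes
$$\max_{\boldsymbol s\in\mathcal S}\ \sum_{w=1}^Ws_w\,\mathbb E_{\mathbb P_w}[U(\tilde q(T))]\le B \tag{3}$$
with discrete distributions $\mathbb P_w$. The estimators $d^{\mathrm P}$ and $\overline d^1$ and the assumption **(F)** now refer to (3).

**Proposition 4.** *Assume **(U)**, **(F)** and $\Gamma<\infty$. Let $\boldsymbol s^0\in\mathcal S$ and $\theta\geq 1$ satisfy $\boldsymbol s\le\theta\boldsymbol s^0$ for all $\boldsymbol s\in\mathcal S$. Let $d$ be the maximum of $d^{\mathrm P}$ and the water-filling estimator of $\sum_ws^0_w\mathbb P_w$. Then*
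$$d\le\overline d^1\le(1+1/\sigma)\,\theta\,\Gamma\,d+2.$$

One can always take $\theta=W$ by averaging the maximizers of the $W$ coordinates over $\mathcal S$. For a small neighbourhood of a strictly positive probability vector, $\theta$ is close to one. We do not claim that the dependence on $\theta$ is optimal.

## 6 Conclusions

For expected disutility constraints over discrete distributions, the Poisson index determines the best accuracy of a polynomial-time demand estimator up to a factor of $1+1/\sigma$, unless P = NP. A simple scenario-wise computation attains this accuracy.

Our guarantees concern the right-hand sides of the capacity constraints. They do not bound the cost gap of the linear relaxation, and we have not tested their effect on running times. The exact factor for fixed $\sigma$ remains open. So does the case of a fixed number of scenarios, since our reduction uses polynomially many.

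## References

A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3):307–328, 2004.

C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing*, 33(4):837–851, 2004.

T. Dinh, R. Fukasawa, and J. Luedtke. Exact algorithms for the chance-constrained vehicle routing problem. *Mathematical Programming*, 172(1–2):105–138, 2018.

L. Epstein and T. Tassa. Optimal preemptive scheduling for general target functions. *Journal of Computer and System Sciences*, 72(1):132–162, 2006.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32(1):172–195, 2002.

S. Ghosal and W. Wiesemann. The distributionally robust chance constrained vehicle routing problem. *Operations Research*, 68(3):716–732, 2020.

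S. Ghosal, C. P. Ho, and W. Wiesemann. A unifying framework for the capacitated vehicle routing problem under risk and ambiguity. Preprint, version of October 14, 2021.

C. E. Gounaris, W. Wiesemann, and C. A. Floudas. The robust capacitated vehicle routing problem under demand uncertainty. *Operations Research*, 61(3):677–693, 2013.

J. Kleinberg, Y. Rabani, and É. Tardos. Allocating bandwidth for bursty connections. *SIAM Journal on Computing*, 30(1):191–217, 2000.

M. Klimm, M. E. Pfetsch, R. Raber, and M. Skutella. Packing under convex quadratic constraints. *Mathematical Programming*, 192:361–386, 2022.

G. Laporte and Y. Nobert. A branch and bound algorithm for the capacitated vehicle routing problem. *OR Spektrum*, 5(2):77–85, 1983.

J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

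J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *Proceedings of STOC*, 2013.

D. Z. Long, J. Qi, and A. Zhang. Supermodularity in two-stage distributionally robust optimization. Optimization Online, 2020.

K. Makarychev and M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. *Journal of the ACM*, 65(6), 2018.

A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1):1–12, 1959.

M. J. Ota. Representability of forests via generalized subtour elimination constraints. arXiv:2511.02126, 2025.

D. Paccagnan and M. Gairing. In congestion games, taxes achieve optimal approximation. arXiv:2105.07480, 2021.

E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4(2):133–157, 1994.

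R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

## Appendix A: Proofs

For non-negative vectors with equal sums, padded with zeros to a common length, we write $\boldsymbol a\prec\boldsymbol b$ if $\sum_i[a_i-u]_+\le\sum_i[b_i-u]_+$ for all $u\ge0$. In that case $\boldsymbol a$ is a convex combination of permutations of $\boldsymbol b$ (Marshall et al., 2011). Every symmetric convex function is therefore at most as large at $\boldsymbol a$ as at $\boldsymbol b$.

**Lemma 1.** *The components of $\boldsymbol\ell=\boldsymbol\ell^k(\boldsymbol q)$ sum to $q(S)$, and for all $u\ge0$,*
$$\sum_{j=1}^k[\ell_j-u]_+=\max\Big\{\sum_{i\in S}[q_i-u]_+,\ q(S)-ku\Big\}.$$

*Proof.* The first claim holds by construction. If $t\ge1$, the minimality of $t$ gives $q_{(t)}>\overline\ell$. Thus all components of $\boldsymbol\ell$ are at least $\overline\ell$. The left-hand side is always at least $q(S)-ku$, with equality if $u\le\overline\ell$.

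If $u\ge\overline\ell$, the left-hand side equals $\sum_i[q_i-u]_+$, since $q_{(i)}\le\overline\ell$ for $i>t$. If $u<\overline\ell$, then $[q_{(i)}-u]_+\le q_{(i)}(1-u/\overline\ell)$ for $i>t$. These bounds sum to $(k-t)(\overline\ell-u)$, so the left-hand side is at least $\sum_i[q_i-u]_+$. □

**Proof of Proposition 1.** Let $k=\overline d^1(S)\le|S|$. Subsets of feasible sets are feasible, so $S$ has a partition into feasible sets $T_1,\dots,T_k$. For every realization, the loads $y_j=q(T_j)$ satisfy both $\sum_j[y_j-u]_+\ge\sum_i[q_i-u]_+$ and $\sum_j[y_j-u]_+\ge q(S)-ku$. Lemma 1 gives $\boldsymbol\ell^k\prec\boldsymbol y$, and hence
$$\mathbb E\Big[\sum_jU(\ell_j^k(\tilde{\boldsymbol q}))\Big]\le\sum_jf(T_j)\le kB.$$
So $d^{\mathrm{WF}}(S)$ is well defined and at most $\overline d^1(S)$. For every $k$, Jensen's inequality gives $\frac1k\sum_jU(\ell^k_j)\ge U(q(S)/k)$, which shows $d^{\mathrm P}\le d^{\mathrm{WF}}$.

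Lemma 1 also gives $\boldsymbol\ell^{k+1}\prec\boldsymbol\ell^k$. The expectation in the definition of $d^{\mathrm{WF}}$ is thus non-increasing in $k$, and binary search applies. After the demands have been sorted once per atom, each of the $\mathcal O(\log n)$ steps takes $\mathcal O(Ln)$ operations. □

The proof of Theorem 1 needs two further lemmas. For $\boldsymbol x\in[0,1]^S$, let $F(\boldsymbol x)$ be the expectation of $f(\tilde T)$, where $\tilde T$ contains each $i\in S$ independently with probability $x_i$. The function $F$ is affine in each coordinate. Since $U$ is convex and non-decreasing and the demands are non-negative, $f$ is monotone and supermodular. Hence $\partial_iF\ge0$ and $\partial_i\partial_{i'}F\ge0$.

**Lemma 2.** *If $k=d^{\mathrm{WF}}(S)$, then $F\big(\frac{\lambda^\star}k\mathbf 1_S\big)\le B$.*

*Proof.* Fix a realization $\boldsymbol q$, write $\boldsymbol\ell=\boldsymbol\ell^k(\boldsymbol q)$, and let $\tilde\xi_i$ be independent Bernoulli variables with mean $\lambda^\star/k$. The function $\boldsymbol a\mapsto\mathbb E[U(\sum_i\tilde\xi_ia_i)]$ is symmetric and convex, and $(q_i)_{i\in S}\prec\boldsymbol\ell$ by Lemma 1. With $\tilde M=\sum_{j\le k}\tilde\xi_j$, we obtain
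$$\mathbb E\Big[U\Big(\sum_{i\in S}\tilde\xi_iq_i\Big)\Big]\le\mathbb E\Big[U\Big(\sum_{j=1}^k\tilde\xi_j\ell_j\Big)\Big]\le\frac1k\sum_{j=1}^k\mathbb E[U(\tilde M\ell_j)]\le\frac1k\sum_{j=1}^k\mathbb E[U(\tilde N_{\lambda^\star}\ell_j)].$$

For the second inequality, condition on $\tilde M=M$. If $M=0$, both sides vanish. Otherwise, convexity gives $U(\sum_j\tilde\xi_j\ell_j)\le\frac1M\sum_j\tilde\xi_jU(M\ell_j)$, and each $\tilde\xi_j$ has conditional mean $M/k$.

For the third inequality, replace the Bernoulli summands of $\tilde M$ one at a time by independent Poisson variables of the same mean. This cannot decrease the expectation of a convex function, because on the integers such a function lies above the line through its values at 0 and 1.

Finally, let $\tilde z$ be a uniformly random component of $\boldsymbol\ell^k(\tilde{\boldsymbol q})$. It is acceptable by the choice of $k$. Averaging the display over $\boldsymbol q$ and using (2) gives $F(\frac{\lambda^\star}k\mathbf 1_S)\le\mathbb E[U(\tilde N_{\lambda^\star}\tilde z)]\le B$. □

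**Lemma 3.** *Let $f$ be any monotone supermodular function on the subsets of $S$, and define $F$ as above. If $F(\mathbf 1_S/K)\le B$ for some $K\in\mathbb N$, then there are sets $T_1,\dots,T_K$ with $f(T_j)\le B$ that cover all but at most $K-1$ elements of $S$.*

*Proof.* Consider the matrices $\boldsymbol X\in[0,1]^{S\times K}$ whose row sums are at least one and whose columns satisfy $F(\boldsymbol x_j)\le B$. The matrix with all entries $1/K$ is one of them. Choose one with the fewest fractional entries. It has two properties.

- Every row with a fractional entry has at least two. Indeed, such a row has no entry 1, as otherwise its fractional entries could be set to zero.
- Every fractional entry $(i,j)$ satisfies $\partial_iF(\boldsymbol x_j)>0$. Otherwise it could be raised to 1 without changing $F(\boldsymbol x_j)$.

We claim that the bipartite graph formed by the fractional entries is a forest. Suppose it contains a cycle $i_1,j_1,i_2,j_2,\dots,i_t,j_t,i_{t+1}=i_1$. Define positive numbers by $\alpha_1=1$ and
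$$\alpha_{r+1}\,\partial_{i_{r+1}}F(\boldsymbol x_{j_r})=\alpha_r\,\partial_{i_r}F(\boldsymbol x_{j_r}),\qquad r=1,\dots,t.$$
For $\delta\in\mathbb R$, add $\delta(\alpha_r\mathbf e_{i_r}-\alpha_{r+1}\mathbf e_{i_{r+1}})$ to column $j_r$, for every $r$. Since $F$ is affine in each coordinate, its value at that column changes by exactly
$$-\delta^2\alpha_r\alpha_{r+1}\,\partial_{i_r}\partial_{i_{r+1}}F(\boldsymbol x_{j_r})\le0.$$
The sum of row $i_1$ changes by $\delta(\alpha_1-\alpha_{t+1})$, and all other row sums stay the same. Choose the sign of $\delta$ so that this change is non-negative, and increase $|\delta|$ until an entry on the cycle reaches 0 or 1. The new matrix has fewer fractional entries, a contradiction.

If $n'$ rows have fractional entries, the forest has at least $2n'$ and at most $n'+K-1$ edges. Thus $n'\le K-1$. Every other row has an entry 1, so its element lies in one of the sets $T_j=\{i:X_{ij}=1\}$. Monotonicity gives $f(T_j)\le F(\boldsymbol x_j)\le B$. □

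**Proof of Theorem 1.** Let $k=d^{\mathrm{WF}}(S)$. Since $1/K\le\lambda^\star/k$, Lemma 2 gives $F(\mathbf 1_S/K)\le B$. Lemma 3 provides $K$ feasible sets that omit at most $K-1$ customers. By **(F)**, these customers fit into $\lceil(K-1)/\sigma\rceil$ further vehicles. The second inequality follows from $K-1<\Gamma k$. □

For Theorem 2 we use two published results.

- *Petrank (1994).* There is $\epsilon_0>0$ such that it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least an $\epsilon_0$-fraction of the edges monochromatic.
- *Raz (1998).* If a two-prover one-round game has value at most $1-\epsilon$, its $r$-fold parallel repetition has value at most $\omega^r$. Here $\omega<1$ depends only on $\epsilon$ and the sizes of the answer sets.

**Lemma 4.** *Fix a convex non-decreasing function $g:\mathbb R_+\to\mathbb R_+$ with $g(0)=0$, a rational $\lambda\in(0,1]$ and a number $b<\mathbb E[g(\tilde N_\lambda)]$. There are arbitrarily large constants $k$ for which the following problem is NP-hard. The input is a set $S$ and the explicit rational distribution of a random subset $\tilde D\subseteq S$ with $\mathbb P[i\in\tilde D]=k/|S|$ for all $i\in S$. The task is to distinguish two cases.*

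- **(Yes)** *$S$ has a partition into $k$ sets $T$, each of which satisfies $|T\cap\tilde D|=1$ almost surely.*
- **(No)** *Every $T\subseteq S$ with $|T|\ge\lambda|S|/k$ satisfies $\mathbb E[g(|T\cap\tilde D|)]>b$.*

*The problem remains NP-hard if $|S|$ has to exceed any given constant.*

*Proof.* **Constants.** Replace $g$ beyond a large point by a supporting line at that point. This does not increase $g$, and by monotone convergence it preserves $b<\mathbb E[g(\tilde N_\lambda)]$. We may therefore assume that
$$g_1z-g_0\le g(z)\le g_1z\qquad\forall z\ge0 \tag{4}$$
for constants $g_0,g_1\ge0$.

For integers $h\geq 1$ and $M\geq 0$, let $\Psi(M)=\mathbb E[g(\mathrm{Bin}(M,1/h))]$. The difference $\Psi(M+1)-\Psi(M)$ is $1/h$ times the expected increment of $g$ at $\mathrm{Bin}(M,1/h)$. Hence $\Psi$ is non-decreasing and convex. By the Poisson limit theorem and Fatou's lemma, we can fix $h$ such that $h\lambda$ is an integer and $\Psi(h\lambda)>b$.

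Now consider the following game on a graph with edge set $E$. The first prover receives a uniformly random edge and returns one of its six proper 3-colourings. The second prover receives a uniformly random endpoint of that edge and returns a colour. They win if they agree on this endpoint. On Petrank's negative instances the value of the game is at most $1-\epsilon_0/2$. Let $\omega$ be the corresponding constant from Raz's theorem. Choose an integer $\nu$, and then any sufficiently large $r$, such that
$$g_0\,(h/\nu+h^2\nu^2\omega^r)<\Psi(h\lambda)-b. \tag{5}$$

**Construction.** In the repeated game, the questions are a uniformly random $e\in E^r$ and a tuple $v$ of endpoints. A *label* $y$ of $e$ specifies a proper colouring for each of its $r$ coordinates. We write $y|_v\in\{1,2,3\}^r$ for the colours that it gives to $v$. Let $k=6^r$, and let $S$ consist of all pairs $(e,y)$. Then $|S|=k|E|^r$.

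To generate $\tilde D$, draw $v$ from its marginal distribution. Draw $e^1,\dots,e^h$ independently from the conditional distribution of $e$ given $v$. Independently, draw a uniformly random map $\pi:\{1,2,3\}^r\to\{1,\dots,h\}$. Set
$$\tilde D=\big\{(e^{\pi(c)},y):\ c\in\{1,2,3\}^r,\ y\text{ is a label of }e^{\pi(c)}\text{ with }y|_v=c\big\}.$$
Since $h$ and $r$ are constants, this distribution can be listed in polynomial time.

For $T\subseteq S$, define
$$T_e=\{y:(e,y)\in T\},\qquad \mu_{jc}=|\{y\in T_{e^j}:y|_v=c\}|,\qquad M=\sum_{j=1}^h|T_{e^j}|.$$
Then
$$\tilde Z:=|T\cap\tilde D|=\sum_c\mu_{\pi(c),c}\qquad\text{and}\qquad\mathbb E[\tilde Z\mid v,e^1,\dots,e^h]=M/h. \tag{6}$$
Each $e^j$ is uniform on $E^r$, so $\mathbb E[\tilde Z]=|T|/|E|^r$. For singletons $T$, this is the required identity $\mathbb P[i\in\tilde D]=k/|S|$.

**Positive instances.** Fix a proper 3-colouring of the graph. For each $r$-tuple of permutations of the three colours, label every $e$ by using the correspondingly permuted colouring in each coordinate. This gives $6^r$ subsets of $S$. They partition $S$, because the six permutations produce each proper colouring of an edge exactly once.

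Within one such subset $T$, every $e^j$ has exactly one label, and all these labels restrict to the same $c$ on $v$. By (6), $\tilde Z=1$.

**Negative instances.** Since $g$ is non-decreasing, it suffices to consider $|T|=\lceil\lambda|E|^r\rceil$. Then $\lambda\le\mathbb E|T_{e^j}|\le1$. Call $(v,e^1,\dots,e^h)$ *good* if $|T_{e^j}|\le\nu$ for all $j$ and the $h$ sets $\{y|_v:y\in T_{e^j}\}$ are pairwise disjoint.

By Markov's inequality, some $|T_{e^j}|$ exceeds $\nu$ with probability at most $h/\nu$. For $j\ne j'$, let $p$ be the probability that $T_{e^j}$ and $T_{e^{j'}}$ both have at most $\nu$ labels and contain labels with the same restriction to $v$. Consider the following randomized strategies, with arbitrary answers for empty label sets.

- The first prover answers $e$ with a uniformly random label from $T_e$.
- The second prover draws $e'$ conditionally on $v$, picks a uniformly random label from $T_{e'}$, and answers with its restriction to $v$.

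The provers win with probability at least $p/\nu^2$. Hence $p\le\nu^2\omega^r$, and a configuration fails to be good with probability at most $h/\nu+h^2\nu^2\omega^r$.

In a good configuration, each $c$ has at most one $j$ with $\mu_{jc}>0$. By (6), $\tilde Z$ is then a sum of independent Bernoulli variables with mean $1/h$, weighted by positive integers that sum to $M$. The all-ones vector of length $M$ precedes this weight vector in the order $\prec$. The conditional expectation of $g(\tilde Z)$ is therefore at least $\Psi(M)$.

In any configuration, (4) and (6) show that this conditional expectation is at least $g_1M/h-g_0\ge\Psi(M)-g_0$. Since $\mathbb E[M]\ge h\lambda$, Jensen's inequality and (5) give
$$\mathbb E[g(\tilde Z)]\ge\Psi(h\lambda)-g_0\,(h/\nu+h^2\nu^2\omega^r)>b.$$

The last claim of the lemma holds because graphs with boundedly many edges can be decided directly. □

**Proof of Theorem 2.** Choose a rational $\lambda$ with $\gamma<1/\lambda<\Gamma$. By (2), some acceptable $\tilde z$ satisfies $\mathbb E[U(\tilde N_\lambda\tilde z)]>B$. We may assume that its values and probabilities are rational. Indeed, lowering its values slightly and moving a little mass to zero preserves acceptability, and it preserves the strict inequality by Fatou's lemma.

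Apply Lemma 4 with $g(x)=\mathbb E[U(x\tilde z)]$, $b=B$ and $k$ so large that $k/\lambda>\gamma k+a$. Give each $i\in S$ the demand $\tilde z$ if $i\in\tilde D$ and zero otherwise, with $\tilde z$ independent of $\tilde D$. Then $f(T)=\mathbb E[g(|T\cap\tilde D|)]$. A set of at most $\sigma$ customers has $f(T)\le g(\sigma)\,\sigma k/|S|$, so **(F)** holds once $|S|$ is large.

Add $|S|$ customers with zero demand, and set $m=|S|$. The new customers extend any partition of $S$ into feasible sets to a plan with exactly $m$ nonempty routes. The instance is thus feasible, and $\overline d^m(S)=\overline d^1(S)$.

In the Yes case, each of the $k$ parts has load $\tilde z$ and is feasible. Hence $d(S)\le\overline d^m(S)\le k$. In the No case, every feasible subset of $S$ has fewer than $\lambda|S|/k$ customers. Hence $\overline d^1(S)>k/\lambda>\gamma k+a$, which forces $d(S)>k$. The value $d(S)$ would therefore distinguish the two cases. □

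**Proof of Corollary 1.** We may assume that $\lambda\le1$ is rational. Since $\mathbb E[\tilde N_\lambda^2]=\lambda+\lambda^2>1$, Lemma 4 applies with $g(x)=x^2$ and $b=1$. Set $\boldsymbol M=\mathbb E[\mathbf 1_{\tilde D}\mathbf 1_{\tilde D}^\top]$, so that $\mathbf 1_T^\top\boldsymbol M\mathbf 1_T=\mathbb E[|T\cap\tilde D|^2]$. In the Yes case, each part is feasible and has $|S|/k$ elements. In the No case, every feasible set has fewer than $\lambda|S|/k$ elements. □

**Proof of Theorem 3.** *Finiteness.* Suppose that $\lambda^\star>0$ and $U(x)\ge B$. The variable that equals $x$ with probability $B/U(x)$ and zero otherwise is acceptable. Thus (2) gives $U(2x)/U(x)\le1/\mathbb P[\tilde N_{\lambda^\star}=2]$.

Conversely, the doubling condition implies that $H=U+B$ satisfies $H(2x)\le2^pH(x)$ for some $p>0$ and all $x\ge0$. Hence $U(jx)\le(2j)^pH(x)$ for all integers $j\ge0$. Every acceptable $\tilde z$ then satisfies $\mathbb E[U(\tilde N_\lambda\tilde z)]\le2B\,\mathbb E[(2\tilde N_\lambda)^p]$, which is below $B$ for small $\lambda>0$.

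*Power disutility.* By independence, $\mathbb E[(\tilde N_\lambda\tilde z)^p]=\mathbb E[\tilde N_\lambda^p]\,\mathbb E[\tilde z^p]$, which gives the equation for $\lambda^\star$. For $p=2$ it reads $\lambda^2+\lambda=1$. For $p=3$ it reads $(\lambda+1)(\lambda^2+2\lambda-1)=0$. For fixed $c>0$ and $\lambda=(c/3^p)^{1/3}$, we have
$$\mathbb E[\tilde N_\lambda^p]=e^{-\lambda}\sum_{j\ge1}\frac{c^{j/3}}{j!}\big(j\,3^{-j/3}\big)^p.$$
The number $j\,3^{-j/3}$ equals 1 for $j=3$ and is smaller for all other positive integers. By dominated convergence, the expression tends to $c/6$ as $p\to\infty$. Taking $c$ slightly below and slightly above 6 gives the asymptotic formula.

*Kinked disutility.* We have $x_B\ge\tau$ and $(1+\beta)x_B=B+\tau$, so $\Gamma^{\mathrm P}=1+\tau/B$. The function
$$x\mapsto\mathbb E[U(\tilde N_\lambda x)]-\lambda U(x)=\mathbb E[\tilde N_\lambda x-\tau]_+-\lambda[x-\tau]_+$$
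is non-decreasing on $[0,\tau]$ and equals $\tau(\lambda-1+e^{-\lambda})$ on $[\tau,\infty)$. The largest value of $\mathbb E[U(\tilde N_\lambda\tilde z)]$ over acceptable $\tilde z$ is therefore $\lambda B+\tau(\lambda-1+e^{-\lambda})$, attained at $\tilde z\equiv x_B$. Equating it to $B$ gives the stated equation. Finally,
$$\frac1{\Gamma^{\mathrm P}}=1-(1-\lambda^\star)e^{\lambda^\star}=(\lambda^\star)^2\int_0^1se^{\lambda^\star s}\,\mathrm ds,$$
and the integral lies in $[1/2,1]$. □

**Proof of Proposition 2.** Every $\tilde z\ge0$ satisfies $\mathbb E[\tilde z]\le\mathrm{CVaR}(\tilde z)\le\mathbb E[\tilde z]/\epsilon$. Apply Lemma 3 to the additive function $f(T)=\mathbb E[\tilde q(T)]/\epsilon$ with $B=1$ and $K=\lceil d^{\mathrm P}(S)/\epsilon\rceil$. Its hypothesis holds because $F(\mathbf 1_S/K)\le d^{\mathrm P}(S)/(\epsilon K)\le1$, and the resulting sets are feasible. The upper bound follows as in Theorem 1.

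For the lower bound, repeat the proof of Theorem 2 with $\gamma<1/\lambda<1/\epsilon$ and $\tilde z\equiv1$, applying Lemma 4 with $g(x)=[x-1]_+$ and $b=0$. Any $\sigma$ customers have CVaR at most $\sigma k/(\epsilon|S|)$, so **(F)** holds for large $|S|$. In the Yes case, all $k$ parts have load 1.

In the No case, let $|T|\ge\lambda|S|/k$ and $\tilde Z=|T\cap\tilde D|$. The infimum defining $\mathrm{CVaR}(\tilde Z)$ is attained at a non-negative integer $u$. The objective is at least $\lambda/\epsilon>1$ at $u=0$. It exceeds 1 at $u=1$ because $\mathbb E[\tilde Z-1]_+>0$, and it exceeds 1 for all $u\ge2$. Hence $T$ is infeasible, and the rest of the argument is unchanged. □

**Proof of Proposition 3.** Let $c=(e^{\theta\overline q}-1)/(\theta\overline q)$, $k=d^{\mathrm P}(S)$ and $K=\lceil ck\rceil$. Convexity gives $e^{\theta x}-1\le c\theta x$ on $[0,\overline q]$. Therefore
$$F(\mathbf 1_S/K)=\mathbb E\Big[\prod_{i\in S}\Big(1+\frac{e^{\theta\tilde q_i}-1}K\Big)\Big]-1\le\mathbb E\big[e^{\theta\tilde q(S)/k}\big]-1\le B.$$
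The claim follows from Lemma 3 and **(F)** as in Theorem 1. □

**Proof of Proposition 4.** Let $f_0$ and $F_0$ refer to the distribution $\sum_ws_w^0\mathbb P_w$, and let $k$ be its water-filling estimate for $S$. The left-hand side of (3) lies between $f_0(T)$ and $\theta f_0(T)$. The lower bound and Proposition 1 give $k\le\overline d^1(S)$. Since $d^{\mathrm P}\le\overline d^1$ as well, we have $d\le\overline d^1$.

The function $t\mapsto F_0(t\mathbf 1_S)$ vanishes at zero and is convex, because all second derivatives of $F_0$ are non-negative. For $K=\lceil\theta\Gamma k\rceil$, Lemma 2 thus gives
$$\theta F_0(\mathbf 1_S/K)\le F_0(\theta\mathbf 1_S/K)\le B.$$
Lemma 3, applied to $\theta f_0$, yields $K$ sets that satisfy (3) and omit at most $K-1$ customers. By **(F)**, these customers need at most $\lceil(K-1)/\sigma\rceil$ further vehicles, which proves the bound. □
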